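\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\NTD}{\texttt{NTD}}
\newcommand{\CTD}{\texttt{CTD}}

\title{A Short Proof of the Statistical Efficiency of\\ Distributional Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional temporal difference learning estimates the return distribution of a policy from sampled transitions.
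Peng, Zhang and Zhang proved that its non-parametric and categorical versions, {\NTD} and {\CTD}, reach $1$-Wasserstein accuracy $\varepsilon$ with high probability after $\widetilde O(\varepsilon^{-2}\mu_{\min}^{-1}(1-\gamma)^{-3})$ calls to a generative model, and that this rate cannot be improved beyond logarithms.

We give a short, self-contained proof of their upper bound.
To the squared Cram\'er error we add a small multiple of the squared norm of the true distribution function.
The $L^p$ norms of the resulting potential are dominated by a noiseless scalar TD recursion, and Markov's inequality finishes the proof.
No martingale concentration inequality, second-order Bellman equation, bootstrapping argument or categorical fixed point is needed.
The proof allows the same step sizes and number of atoms as the original theorem, saves two factors of $\log T$, and covers every $\varepsilon\le(1-\gamma)^{-1}$.
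\end{abstract}

\section{Introduction}

The expected return of a policy says little about its risk.
Distributional reinforcement learning \citep{bellemare2017,bdr2023} therefore studies the whole law $\eta^\pi$ of the return.
The basic online method for estimating this law is distributional temporal difference (TD) learning, which repeatedly mixes the current estimate at a state with a shifted and rescaled copy of the estimate at a sampled successor.

The main theorem of \citet[Theorem~4.2]{pzz} says that, up to logarithms, this method learns $\eta^\pi$ in the $1$-Wasserstein metric with no more samples than are needed in the worst case to learn its mean.
The hard part is the exponent $3$ of the horizon $(1-\gamma)^{-1}$.
A worst-case bound on the noise of each update is too weak for this exponent, so the existing proofs estimate the variance accumulated over time.
That variance depends on the iterates, and hence on the error one is trying to bound.
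The proofs resolve this circularity with a Freedman inequality in a Hilbert space and several rounds of self-improvement.

We show that all of these steps can be replaced by an inequality for a single update.

\subsection{Contributions}

Our contribution is a new proof.
Let $F$ be the estimated distribution function at a state and $G$ the true one, and let $\norm{\cdot}$ be the norm of $L^2[0,H]$, where $H=(1-\gamma)^{-1}$.
We follow the potential
\[
\Phi(F,G)=\norm{F-G}^2+\kappa\big(\norm{G}^2+H\big),
\]
where $\kappa$ is of the order of the step size times $\log(e|\gS|/\delta)$, and $\delta$ is the failure probability.
The argument has three steps.

First, a change of variables shows that every sampled Bellman update contracts $\Phi$ by the factor $\gamma$, up to a small additive constant (Lemma~\ref{lem:contract}).

Second, expanding a square and applying Taylor's formula shows that the convexity of $\Phi$ pays for all the noise of an averaging step (Lemma~\ref{lem:average}).

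Third, H\"older's inequality combines the two facts into a linear recursion for the $L^p$ norms of the potential.
Its solution is an explicit moment bound for arbitrary step sizes (Theorem~\ref{thm:moment}), from which the sample complexity (Theorem~\ref{thm:main}) follows by Markov's inequality.

\subsection{Related Work}

\paragraph{Theory of Distributional Policy Evaluation}
\citet{rowland2018} proved that {\CTD} converges, and \citet{rowland2024} obtained the cubic dependence on the horizon for a model-based estimator.
\citet{pzz} obtained it for {\NTD} and {\CTD}.
They unroll the error into two Hilbert-space martingales and compare products of operators with products of nonnegative matrices.
They then apply a Freedman inequality with random quadratic variation and solve a nonlinear recurrence.
Their variance bound rests on a Bellman equation for laws of random distributions and, for {\CTD}, on a result of \citet{rowland2024}.

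The closest later work is by \citet{kaya2026}, who treat {\CTD} with a constant step size.
They bound the total variance through a martingale of conditional distribution functions, and they obtain the sharp Cram\'er rate.
For independent samples their proof retains the unrolling, the matrix comparison and Freedman's inequality, and it proceeds in epochs.
Building on \citet{peng2026}, they also treat Markovian data without dropping samples or reducing variance, which we do not attempt.
Table~\ref{table:proofs} compares the proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & \citet{pzz} & \citet{kaya2026} & This paper\\
\midrule
Algorithms & {\NTD}, {\CTD} & {\CTD} & {\NTD}, {\CTD}\\
Tail bound & Hilbert-space Freedman & Hilbert-space Freedman & Markov\\
Variance & second-order Bellman equation & total variance lemma & expanding a square\\
Last step & nonlinear recurrence & halving over epochs & linear recursion\\
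{\CTD} compared with & projected fixed point & projected fixed point & $\eta^\pi$ itself\\
\bottomrule
\end{tabular}
\caption{Proofs of the rate $\widetilde O(\varepsilon^{-2}\mu_{\min}^{-1}(1-\gamma)^{-3})$ for scalar rewards and independent samples.}
\label{table:proofs}
\end{table}

\paragraph{Variance and Moment Arguments}
The principle that discounted one-step variances have a small sum comes from \citet{sobel1982} and \citet{azar2013}, and \citet{li2024q} used it for classical TD.
It can be proved by telescoping the square of the value function; see, for example, \citet{li2024breaking}.
Our term $\norm{G}^2$ plays the role of that square.
For synchronous classical TD, the full range of $\varepsilon$ is covered by \citet[Theorem~4.1]{chen2026}.

Lyapunov functions and one-step moment recursions are standard in stochastic approximation \citep{moulines2011,chen2020}.
\citet{chandak2026} gives an elementary analysis for general contractions; it is stated in terms of a worst-case noise level and does not yield the horizon dependence needed here.
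Our Taylor estimate is the usual smoothness computation for a Hilbert norm, as in \citet{pinelis1994}.
The orthogonality of the categorical projection and the bound on its error are due to \citet{rowland2018}, and we pass from the Cram\'er metric to the Wasserstein metric as \citet{rowland2024} and \citet{pzz} do.
What we believe to be new is the potential $\Phi$, together with the averaging inequality it satisfies.

\medskip
Sections~\ref{sec:background} and~\ref{sec:dtd} describe the setting and the algorithms.
Section~\ref{sec:results} states the results, Section~\ref{sec:potential} states the two lemmas, and Section~\ref{sec:proofs} derives the results from them.
Section~\ref{sec:conclusions} concludes, and Appendix~\ref{app:lemmas} proves the lemmas.

\section{Backgrounds}\label{sec:background}

\subsection{Markov Decision Processes}

Consider a Markov decision process with finite state space $\gS$, finite action space, reward laws $\mathcal P_R(\cdot|s,a)$ on $[0,1]$, transition kernel $P$ and discount factor $\gamma\in(0,1)$.
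Fix a policy $\pi$.
A \emph{transition from $s$} is the pair $(r,s')$ obtained by drawing $a\sim\pi(\cdot|s)$, $r\sim\mathcal P_R(\cdot|s,a)$ and $s'\sim P(\cdot|s,a)$.
We write $P^\pi(\cdot|s)$ for the law of $s'$.
Throughout,
\[
H:=(1-\gamma)^{-1},\qquad\text{so that}\qquad H=1+\gamma H.
\]
Let $\sP$ be the set of probability measures on $[0,H]$.
The law of the return $\sum_{t\ge0}\gamma^tr_t$ from the state $s$ is denoted by $\eta^\pi(s)\in\sP$.

\subsection{Distribution Functions in a Hilbert Space}

We identify $\nu\in\sP$ with its distribution function $F(x)=\nu((-\infty,x])$.
Let $\norm{\cdot}$ and $\inner{\cdot}{\cdot}$ be the norm and inner product of $L^2[0,H]$.
The Cram\'er and $1$-Wasserstein metrics are $\ell_2(F,G)=\norm{F-G}$ and $W_1(F,G)=\int_0^H|F-G|\,dx$.
For $F,G\in\sP$ we have
\begin{equation}\label{eq:basic}
\norm{G}^2\le H,\qquad \norm{F-G}^2\le H,\qquad W_1(F,G)\le\sqrt H\,\ell_2(F,G),
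\end{equation}
the last by the Cauchy--Schwarz inequality.
On $\sP^\gS$, the metrics $\bar\ell_2$ and $\bar W_1$ are the maxima of these over states.
For a real random variable $X$ we write $\norm{X}_{L^p}=(\EB|X|^p)^{1/p}$.

\subsection{Distributional Bellman Equation}

Let $r\in[0,1]$.
If $X$ has distribution function $F\in\sP$, then $r+\gamma X$ has distribution function
\[
(\gB_rF)(x):=F\big((x-r)/\gamma\big),
\]
which again lies in $\sP$.
Write $F_\pi^s$ for the distribution function of $\eta^\pi(s)$.
Conditioning the return on its first transition gives the distributional Bellman equation
\begin{equation}\label{eq:bellman}
F_\pi^s=\EB\big[\gB_rF_\pi^{s'}\big],\qquad (r,s')\text{ a transition from }s.
\end{equation}
Expectations of random distribution functions are taken pointwise in $x$.
By Fubini's theorem they commute with inner products against a fixed function.

\section{Distributional Temporal Difference Learning}\label{sec:dtd}

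Let $\mu$ be a distribution on $\gS$ with $\mu_{\min}:=\min_s\mu(s)>0$.
At each time $t\ge1$, independently of the past, a generative model draws $s_t\sim\mu$ and a transition $(r_t,s_t')$ from $s_t$.
Fix an initialization $\bm\eta_0\in\sP^\gS$ and deterministic step sizes $\alpha_t\in[0,1]$.
Let $F_t^s$ be the distribution function of the estimate $\eta_t(s)$.
Both algorithms have the form
\begin{equation}\label{eq:update}
F_t^s=\begin{cases}(1-\alpha_t)F_{t-1}^s+\alpha_t\,\Pi\gB_{r_t}F_{t-1}^{s_t'},& s=s_t,\\[2pt] F_{t-1}^s,& s\ne s_t,\end{cases}
\end{equation}
for a map $\Pi\colon\sP\to\sP$.
In particular, all iterates lie in $\sP^\gS$.

\subsection{Non-parametric Distributional TD}

For {\NTD}, the map $\Pi$ is the identity, and we set $\iota:=0$.

\subsection{Categorical Distributional TD}

For {\CTD}, fix an integer $K\ge1$, and set $\iota:=H/K$ and $x_k:=k\iota$ for $0\le k\le K$.
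The categorical projection $\Pi$ sends the law of $X$ to the law with mass $\EB(1-|X-x_k|/\iota)_+$ at $x_k$.
For $X\in[0,H]$ and $k<K$,
\[
\sum_{j=0}^k\Big(1-\frac{|X-x_j|}{\iota}\Big)_+=\min\Big\{1,\frac{(x_{k+1}-X)_+}{\iota}\Big\}=\frac1\iota\int_{x_k}^{x_{k+1}}\mathbf 1\{X\le y\}\,dy.
\]
Taking expectations shows that $\Pi$ replaces a distribution function by its average on each cell $[x_k,x_{k+1})$.
Thus $\Pi$ acts as the orthogonal projection of $L^2[0,H]$ onto the functions that are constant on each cell.

\section{Statistical Efficiency}\label{sec:results}

\subsection{Non-Asymptotic Analysis with a Generative Model}

\begin{theorem}[Sample complexity of {\NTD} and {\CTD}]\label{thm:main}
For any $c_2\ge c_3>0$ there is a constant $C_1$, depending only on $c_2$ and $c_3$, with the following property.
Let $\delta\in(0,1)$ and $0<\varepsilon\le(1-\gamma)^{-1}$, and for {\CTD} let $K\ge4\varepsilon^{-2}(1-\gamma)^{-3}$.
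Suppose that $T\ge3$ satisfies
\begin{equation}\label{eq:T}
T\ge\frac{C_1\log T}{\varepsilon^2\mu_{\min}(1-\gamma)^3}\log\frac{e|\gS|}{\delta},
\end{equation}
and that for $2\le t\le T$,
\begin{equation}\label{eq:steps}
\frac{1}{1+\frac{c_2\mu_{\min}(1-\sqrt\gamma)t}{\log t}}\le\alpha_t\le\frac{1}{1+\frac{c_3\mu_{\min}(1-\sqrt\gamma)t}{\log t}}.
\end{equation}
Then, for either algorithm and any initialization, with probability at least $1-\delta$,
\[
\bar W_1(\bm\eta_T,\bm\eta^\pi)\le(1-\gamma)^{-1/2}\,\bar\ell_2(\bm\eta_T,\bm\eta^\pi)\le\varepsilon.
\]
\end{theorem}

This contains Theorem~4.2 of \citet{pzz}.
That theorem uses the step sizes \eqref{eq:steps} with small universal constants $c_2>c_3$.
It assumes $\varepsilon<1$, $K>4\varepsilon^{-2}(1-\gamma)^{-3}$, and the stronger form of \eqref{eq:T} with $\log^3T\cdot\log(|\gS|T/\delta)$ in place of $\log T\cdot\log(e|\gS|/\delta)$.
Our condition $T\ge3$ serves only to exclude the degenerate case $\log T=0$, since $T=2$ satisfies neither hypothesis when $C_1$ is large.

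We deduce Theorem~\ref{thm:main} from a bound that holds for all step sizes in $[0,1]$ and all $K$.

\begin{theorem}[Moment bound]\label{thm:moment}
Let $p\ge1$, let $0\le t_0<T$ be integers, and let $\bar\alpha>0$ satisfy $\alpha_t\le\bar\alpha$ for $t_0<t\le T$.
Then, for either algorithm and every $s\in\gS$,
\[
\norm{\ell_2^2\big(\eta_T(s),\eta^\pi(s)\big)}_{L^p}\le\frac{1}{1-\gamma}\bigg[16p\bar\alpha+\iota+\exp\Big(-\mu_{\min}(1-\gamma)\sum_{t=t_0+1}^T\alpha_t\Big)\bigg].
\]
\end{theorem}

The three terms come from the sampling noise, the discretization and the initialization.

\begin{remark}[The $\ell_2$ error bound]
Taking $\varepsilon=(1-\gamma)^{-1/2}\varepsilon'$ shows that $\widetilde O(\varepsilon'^{-2}\mu_{\min}^{-1}(1-\gamma)^{-2})$ samples give Cram\'er error $\varepsilon'$.
\citet{pzz} state this bound with $(1-\gamma)^{-5/2}$.
The exponent $2$ was obtained for {\CTD} by \citet{kaya2026}.
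\end{remark}

\begin{remark}[Other step sizes]
Appendix~B.3 of \citet{pzz} has $\log^2t$ in place of $\log t$ in \eqref{eq:steps}.
For that schedule, the lower bound on $\alpha_t$ in \eqref{eq:window} below still holds, and $\bar\alpha$ grows by a factor $\log T$.
So Theorem~\ref{thm:main} holds with $\log^2T$ in place of $\log T$ in \eqref{eq:T}, which is still implied by their hypothesis.
\end{remark}

\begin{remark}[The synchronous setting]
The proofs consider one state at a time.
They apply unchanged, with $\mu(s)=\mu_{\min}=1$, when every state is updated with a fresh transition at every step.
\end{remark}

\subsection{Non-Asymptotic Analysis with Markovian Data}

The bound for subsampled trajectories \citep[Theorem~4.3]{pzz} follows by the usual coupling, as it does there and in \citet{samsonov2024}.
Suppose that $P^\pi$ has a stationary law $\mu_\pi$ of full support.
Let $\tmix$ be a positive integer such that, from any start and for all $k$, the law of the chain after $k$ steps is within $4^{-\lfloor k/\tmix\rfloor}$ of $\mu_\pi$ in total variation.

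\begin{corollary}[Data-drop]\label{cor:markov}
Assume the hypotheses of Theorem~\ref{thm:main} with $\mu=\mu_\pi$ and with $\delta/2$ in place of $\delta$.
Let $T_0\ge0$ be an integer and $q=\lceil\tmix\log(3T/\delta)\rceil$.
Let the $t$-th update use the transition made at time $T_0+tq$ by a single trajectory of $\pi$.
Then $\bar W_1(\bm\eta_T,\bm\eta^\pi)\le\varepsilon$ with probability at least $1-\delta$.
\end{corollary}

\section{A Potential for Distributional TD}\label{sec:potential}

For $0<\kappa\le1$ and $F,G\in\sP$, define
\[
\Phi(F,G):=\norm{F-G}^2+\kappa\big(\norm{G}^2+H\big).
\]
The first property of $\Phi$ is deterministic.

\begin{lemma}[Contraction]\label{lem:contract}
For all $F,G\in\sP$ and $r\in[0,1]$,
\[
\Phi(\Pi\gB_rF,\gB_rG)\le\gamma\,\Phi(F,G)+2\kappa+\iota.
\]
\end{lemma}

Only the first argument is projected.
This lets us compare {\CTD} directly with $\bm\eta^\pi$.

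\begin{lemma}[Averaging]\label{lem:average}
Let $p\ge1$ and $0\le\alpha\le\kappa/(8p)$.
Fix $F,G\in\sP$ and put $\phi:=\Phi(F,G)$.
If $(\widehat F,\widehat G)$ is a random pair of elements of $\sP$ with $\EB\widehat G=G$, then
\[
\EB\Big[\Phi\big((1-\alpha)F+\alpha\widehat F,\,G\big)^p\Big]\le\phi^p+\alpha p\,\phi^{p-1}\Big(\EB\,\Phi(\widehat F,\widehat G)-\phi\Big).
\]
\end{lemma}

No variance term appears on the right.
The reason is that $\EB\,\Phi(\widehat F,\widehat G)-\phi$ exceeds its linear part by at least $\frac\kappa2\EB\|\widehat F-F\|^2$, and this surplus covers the second-order term in the Taylor expansion of the left side.
The constant $\kappa H$ in $\Phi$ ensures that one step changes $\Phi$ by a factor of only $1+O(1/p)$, so that the Taylor expansion is accurate.
Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Proofs}\label{sec:proofs}

\subsection{Analysis of Theorem~\ref{thm:moment}}

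Put $\kappa:=8p\bar\alpha$ and $b:=2\kappa+\iota$.
If $\kappa>1$, the claim follows from $\ell_2^2\le H$, so assume $\kappa\le1$.
Define
\[
Z_t(s):=\Phi(F_t^s,F_\pi^s),\qquad m_t(s):=\norm{Z_t(s)}_{L^p},\qquad M_t:=\max_{s\in\gS}m_t(s).
\]
Since $\ell_2^2(\eta_T(s),\eta^\pi(s))\le Z_T(s)$, it is enough to bound $M_T$.

Fix $s\in\gS$ and $t_0<t\le T$.
Abbreviate $Z:=Z_{t-1}(s)$, $m:=m_{t-1}(s)$ and $\lambda:=\alpha_t\mu(s)\in[0,1]$, and let $\EB_{t-1}$ denote expectation given the first $t-1$ samples.
If $s_t\ne s$, then $Z_t(s)=Z$.
Conditionally on the first $t-1$ samples and on $s_t=s$, apply Lemma~\ref{lem:average} with
\[
F=F_{t-1}^s,\qquad G=F_\pi^s,\qquad\widehat F=\Pi\gB_{r_t}F_{t-1}^{s_t'},\qquad\widehat G=\gB_{r_t}F_\pi^{s_t'}.
\]
Here $\EB\widehat G=G$ by \eqref{eq:bellman}, and $\Phi(\widehat F,\widehat G)\le\gamma Z_{t-1}(s_t')+b$ by Lemma~\ref{lem:contract}.
The event $s_t=s$ has conditional probability $\mu(s)$, so
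\[
\EB_{t-1}\big[Z_t(s)^p\big]\le Z^p+\lambda pZ^{p-1}\Big(\gamma\sum_{s'\in\gS}P^\pi(s'|s)Z_{t-1}(s')+b-Z\Big).
\]
H\"older's inequality gives $\EB[Z^{p-1}Z_{t-1}(s')]\le m^{p-1}M_{t-1}$ and $\EB Z^{p-1}\le m^{p-1}$, while $\EB Z^p=m^p$.
Taking expectations, we obtain
\[
m_t(s)^p\le m^p+\lambda pm^{p-1}(\gamma M_{t-1}+b-m)\le\big(m+\lambda(\gamma M_{t-1}+b-m)\big)^p,
\]
where the second step holds because $x\mapsto x^p$ lies above its tangent at $m$ on $[0,\infty)$.
That is,
\begin{equation}\label{eq:recursion}
m_t(s)\le(1-\lambda)\,m_{t-1}(s)+\lambda\,(b+\gamma M_{t-1}).
\end{equation}
This is a noiseless TD recursion with constant reward $b$, whose fixed point is $bH$.
Subtracting $bH=b+\gamma bH$ from both sides and using $\lambda\ge\alpha_t\mu_{\min}$ gives
\[
(M_t-bH)_+\le\big(1-\alpha_t\mu_{\min}(1-\gamma)\big)(M_{t-1}-bH)_+.
\]
By \eqref{eq:basic}, $M_{t_0}\le H+2\kappa H\le H+bH$.
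Hence
\[
M_T\le bH+H\exp\Big(-\mu_{\min}(1-\gamma)\sum_{t=t_0+1}^T\alpha_t\Big),
\]
which is the claim because $b=16p\bar\alpha+\iota$.\qed

\subsection{Analysis of Theorem~\ref{thm:main}}\label{sec:mainproof}

It remains to insert the step sizes.
Let $L:=2e^{1+2c_2}$ and $C_1:=\max\{L^2,\,12(1+32L/c_3)\}$, and put
\[
p:=\log\frac{e|\gS|}{\delta},\qquad n:=\frac{\mu_{\min}(1-\gamma)T}{\log T},\qquad t_0:=\lfloor T/L\rfloor.
\]
Condition \eqref{eq:T} says that $n\ge C_1pH^2/\varepsilon^2$.
In particular $T\ge n\ge C_1\ge L^2$.

Let $t_0<t\le T$.
Then $t>T/L\ge\sqrt T$, so $\frac12\log T\le\log t\le\log T$ and $nt/T\ge n/L\ge1$.
Since $\frac12(1-\gamma)\le1-\sqrt\gamma\le1-\gamma$, the quantity $\mu_{\min}(1-\sqrt\gamma)t/\log t$ lies between $nt/(2T)$ and $2nt/T$.
Thus \eqref{eq:steps} gives
\begin{equation}\label{eq:window}
\frac{T}{(1+2c_2)\,nt}\le\alpha_t\le\frac{2L}{c_3n}=:\bar\alpha.
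\end{equation}
As $t_0+1\le2T/L$, we have $\sum_{t=t_0+1}^T1/t\ge\log(L/2)=1+2c_2$.
Therefore $\sum_{t=t_0+1}^T\alpha_t\ge T/n$, and the exponential in Theorem~\ref{thm:moment} is at most $1/T\le p/n$.
Also $H^2\iota\le\varepsilon^2/4$ for both algorithms.
Theorem~\ref{thm:moment} now gives, for every $s$,
\[
\norm{H\ell_2^2\big(\eta_T(s),\eta^\pi(s)\big)}_{L^p}\le\Big(1+\frac{32L}{c_3}\Big)\frac{pH^2}{n}+H^2\iota\le\frac{\varepsilon^2}{12}+\frac{\varepsilon^2}{4}=\frac{\varepsilon^2}{3}.
\]
By Markov's inequality for the $p$-th power and a union bound over states,
\[
\PB\big(H\bar\ell_2^{\,2}(\bm\eta_T,\bm\eta^\pi)>\varepsilon^2\big)\le|\gS|\,3^{-p}\le\delta.
\]
The last inequality in \eqref{eq:basic} completes the proof.\qed

\subsection{Analysis of Corollary~\ref{cor:markov}}

Each retained transition starts at least $q-1$ steps after the end of the previous one, or after the start of the trajectory.
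Given the earlier retained transitions, the total variation distance between the law of its initial state and $\mu_\pi$ is therefore at most
\[
4^{-\lfloor(q-1)/\tmix\rfloor}\le4^{1-q/\tmix}\le4\Big(\frac{\delta}{3T}\Big)^{4/3},
\]
where we used $\log4\ge4/3$.
Couple the $T$ retained transitions, one at a time, with samples from the generative model with $\mu=\mu_\pi$.
The two sequences differ with probability at most $\frac43\delta(3T)^{-1/3}$, which is at most $\delta/2$ because $T\ge L^2>7$ by Section~\ref{sec:mainproof}.
Theorem~\ref{thm:main} accounts for the other $\delta/2$.\qed

\section{Conclusions}\label{sec:conclusions}

The optimal sample complexity of {\NTD} and {\CTD} with a generative model follows from the linear recursion \eqref{eq:recursion}.
Once the squared norm of the true distribution function is part of the potential, the noise of each update is paid for at that update, whatever the size of the current error.
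There is then no accumulated variance to estimate.
We have not revisited the minimax lower bound or the variance-reduced algorithms of \citet{pzz}, and their Freedman inequality keeps its interest for other problems.

\appendix
\section{Omitted Proofs in Section~\ref{sec:potential}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:contract}}

\begin{proof}
The functions $\gB_rF$ and $\gB_rG$ vanish on $[0,r)$ and equal $1$ on $[r+\gamma H,H]$, an interval of length $1-r$.
Substituting $x=r+\gamma y$ on the remaining interval gives
\[
\norm{\gB_rF-\gB_rG}^2=\gamma\norm{F-G}^2,\qquad\norm{\gB_rG}^2=\gamma\norm{G}^2+1-r.
\]
Together with $H=\gamma H+1$, this proves the lemma for {\NTD}.

For {\CTD}, write $J:=\gB_rG$ and $\omega_k:=J(x_{k+1})-J(x_k)$.
Since $J$ is nondecreasing, $|J-\Pi J|\le\omega_k$ on $[x_k,x_{k+1})$.
The $\omega_k$ are nonnegative with sum at most $1$, so $\norm{J-\Pi J}^2\le\iota\sum_k\omega_k^2\le\iota$.
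By Pythagoras' theorem,
\[
\norm{\Pi\gB_rF-J}^2=\norm{\Pi(\gB_rF-J)}^2+\norm{J-\Pi J}^2\le\gamma\norm{F-G}^2+\iota.
\]
The other terms of $\Phi$ are the same as for {\NTD}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:average}}

\begin{proof}
Put $u:=F-G$, $D:=\widehat F-F$ and $\xi:=\widehat G-G$.
Then $\widehat F-\widehat G=u+(D-\xi)$ and $\EB\xi=0$.
Expanding the squares gives
\begin{equation}\label{eq:surplus}
\EB\,\Phi(\widehat F,\widehat G)-\phi=\EB\Big[2\inner{u}{D}+\norm{D-\xi}^2+\kappa\norm{\xi}^2\Big]\ge\EB\Big[2\inner{u}{D}+\frac\kappa2\norm{D}^2\Big],
\end{equation}
because $\norm{D}^2\le2\norm{D-\xi}^2+2\norm{\xi}^2$ and $\kappa\le1$.

Now fix a realization of $D$, and for $0\le\theta\le\alpha$ let
\[
z(\theta):=\Phi(F+\theta D,G)=\norm{u+\theta D}^2+\kappa\big(\norm{G}^2+H\big)>0.
\]
Then $z(0)=\phi$, $z'(0)=2\inner{u}{D}$, $|z'|\le2\sqrt z\,\norm{D}$ and $z''=2\norm{D}^2$.
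Hence
\[
(z^p)''=p(p-1)z^{p-2}(z')^2+pz^{p-1}z''\le4p^2z^{p-1}\norm{D}^2.
\]
Moreover $|(\sqrt z)'|\le\norm{D}$, and \eqref{eq:basic} gives $8p\alpha\norm{D}\le\kappa\sqrt H\le\sqrt{\kappa H}\le\sqrt\phi$.
So on $[0,\alpha]$ we have $\sqrt z\le(1+\frac1{8p})\sqrt\phi$, and therefore $z^{p-1}\le e^{1/4}\phi^{p-1}\le2\phi^{p-1}$.
Taylor's formula now yields
\[
z(\alpha)^p\le\phi^p+\alpha p\,\phi^{p-1}\Big(2\inner{u}{D}+4p\alpha\norm{D}^2\Big).
\]
Since $4p\alpha\le\kappa/2$, taking expectations and applying \eqref{eq:surplus} proves the lemma.
\end{proof}

\end{document}
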